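# ROBUST LOW-TUBAL-RANK TENSOR COMPLETION WITH CORRUPTIONS OF ANY AMPLITUDE: MINIMAX RATE AND EXACT ERROR FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Song, Wu, Lai and Jin bounded the error of completing a noisy, sparsely corrupted low-tubal-rank tensor when signal and corruption obey the same entrywise bound $\alpha$. This paper allows any corruption amplitude $\beta\in[\alpha,\infty]$. The observations are passed through a trigonometric transform that compensates for the Gaussian noise, and the tensor is then estimated by convex programming. Upper and lower bounds that match up to an absolute constant determine how the minimax rate depends on $\alpha$, $\beta$ and the noise level. When corruption dominates the error, the leading constant is also found. With $N_L$ clean observations, $s$ corrupted entries and a fraction $\gamma$ of outlying slices, the minimax risk is asymptotic to $\min\{\alpha,\beta/2\}^2s/N_L+\alpha^2\gamma$, whatever the noise level.

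***Index Terms***— robust tensor completion, tubal rank, gross corruption, minimax rate, sharp constant

## 1. INTRODUCTION

Multi-way data are often incomplete, noisy and partly wrong. The tubal rank [2] is a tractable model for such data, and under incoherence conditions it permits exact recovery from noiseless observations [3, 4]. Wang et al. [1] treated the noisy problem without incoherence, building on the matrix theory of Klopp, Lounici and Tsybakov [5]; see [6] for other transforms.

Consider a $d_1\times d_2\times d_3$ tensor of tubal rank $r$, with $d_1\ge d_2$ and $d=d_1d_3$. Suppose there are $N_L$ clean and $N_S$ corrupted observations, the noise level is $\sigma$, and the corruption ratio is $\gamma$. With equal slice weights, the main theorem of [1] bounds the mean squared error by a multiple of

$$(\sigma\vee\alpha)^2\,\frac{(rd+N_S)\log d}{N_L}+\alpha^2\gamma. \tag{1}$$

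Here the scale of the $N_S$ term is written as in [5]. Both signal and corruption must be bounded by $\alpha$. The accompanying lower bound has $\sigma\wedge\alpha$ in place of $\sigma\vee\alpha$ and assumes $N_S=O(rd)$. For matrices, Thompson [7] removed the bound on the corruption, with rates known up to logarithms, and Liu and Weng [8] removed the logarithm when there is no corruption.

In this paper, we determine the cost of corruption in the model of [1] for every amplitude $\beta\ge\alpha$. Theorems 1 and 2 give the minimax rate. Theorem 3 gives the exact leading constant when corruption dominates, and shows that this constant does not depend on $\sigma$.

Several ingredients are borrowed. Fourier methods for scalar Gaussian data with shifted outliers appear in [9, 10], and Chebyshev polynomials were used for one-sided shifts in [11]. Trimming comes from [13, 14], reweighting against a spectral criterion from robust mean estimation [15], and our loss is a matching loss [16]. The lower bounds combine repeated blocks, as in [17], with moment matching, as in [12].

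## 2. PRELIMINARIES AND THE PROPOSED TRANSFORM

### 2.1. Notations

Throughout, $d_1\ge d_2\ge2$, and $C,c,C_0,\dots$ are positive absolute constants. A position is a triple $x=(i,j,k)$, and $j(x)$ is its second coordinate. Fixing $i$ gives a horizontal slice, fixing $j$ a lateral slice, and fixing both a tube. The norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ are entrywise. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms.

**Table 1**: Further notation

| Notation | Meaning |
|---|---|
| $d,\ D,\ m$ | $d_1d_3$, $\ d_1d_2d_3$, $\ rd$ (so $D\le d^2$) |
| $\Lambda$ | $\log(ed_2)$ |
| $\widetilde{\mathcal T}_k$ | $k$th frontal slice after the discrete Fourier transform along tubes |
| $\mathcal T^w$ | $\mathcal T$ with its $j$th lateral slice multiplied by $w_j$, for $w\in[0,1]^{d_2}$ |
| $\delta_z$ | unit mass at $z$ |
| $h^2(P,Q)$ | $\int(\sqrt{dP}-\sqrt{dQ})^2$, for finite measures |

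### 2.2. T-SVD and Links

**Definition 1 (Tubal rank and tubal nuclear norm [2, 3]).** Set $r_t(\mathcal T)=\max_k\operatorname{rank}\widetilde{\mathcal T}_k$ and $\|\mathcal T\|_\star=d_3^{-1}\sum_k\|\widetilde{\mathcal T}_k\|_*$.

Parseval's identity reads $\langle\mathcal T,\Delta\rangle=d_3^{-1}\sum_k\langle\widetilde{\mathcal T}_k,\widetilde\Delta_k\rangle$. If $r_t(\mathcal L)\le r$, the usual decomposability inequality holds:

$$\|\Delta\|_\star+\|\mathcal L\|_\star-\|\mathcal L+\Delta\|_\star\le2\sqrt{2r}\,\|\Delta\|_F. \tag{2}$$

To see this, split $\widetilde\Delta_k$ into its part orthogonal to the row and column spaces of $\widetilde{\mathcal L}_k$ and a remainder of rank at most $2r$. The nuclear norm of the first part adds to that of $\widetilde{\mathcal L}_k$. The triangle and Cauchy–Schwarz inequalities then give (2).

**Definition 2 (Crowded point).** A point of a set $W$ of positions is *$v$-crowded* if its horizontal or lateral slice contains more than $v$ points of $W$, or its tube contains more than $v/\Lambda$ points of $W$.

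Deleting all $v$-crowded points leaves a set with none.

**Definition 3 (Link).** A *link* for noise level $\bar\sigma$ is a smooth odd Lipschitz function $\psi$ such that $g(\theta)=\mathbb E\psi(\theta+\bar\sigma\xi)$, with $\xi\sim\mathcal N(0,1)$, satisfies $1/2\le g'\le2$ on $[-\alpha,\alpha]$. We write $A$ for the Lipschitz constant of $\psi$, $G$ for an antiderivative of $g$, and $B_\psi=\sup_{|\theta|\le2\beta}|g(\theta)|$.

Any sine polynomial can be prescribed as the smoothed function:

$$g(\theta)=\sum_k c_k\sin(k\omega\theta)\quad\text{arises from}\quad\psi(y)=\sum_kc_ke^{k^2\omega^2\bar\sigma^2/2}\sin(k\omega y). \tag{3}$$

High frequencies reduce the influence $B_\psi$ of a corrupted entry, at the price of a larger noise amplification $A$.

## 3. ROBUST TENSOR COMPLETION

### 3.1. The Observation Model

Let $0<\alpha\le\beta\le\infty$ and $0\le\gamma\le1/2$. Let $r\in[1,d_2]$, $s\ge0$ and $\gamma d_2$ be integers. The class $\mathbf A$ consists of the pairs $(\mathcal L^*,\mathcal S^*)$ such that

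- $r_t(\mathcal L^*)\le r$, $\|\mathcal L^*\|_\infty\le\alpha$ and $\|\mathcal S^*\|_\infty\le\beta$;
- outside some set $I$ of $\gamma d_2$ lateral slices, $\mathcal S^*$ has at most $s$ nonzero entries.

The two settings of [1] are $\beta=\alpha$ with $\gamma=0$ or with $s=0$. We observe, in random order, $N=N_L+N_S$ pairs $(x_i,y_i)$ with

$$y_i=\mathcal L^*_{x_i}+\mathcal S^*_{x_i}+\sigma\xi_i.$$

The $\xi_i$ are i.i.d. standard normal and independent of the design, and $\sigma$ is known. The support $\Theta$ of $\mathcal S^*$ is a proper subset of the positions.

**Assumption 1 (Sampling, as in [1, 5]).**

(I) Each position of $\Theta$ is observed at least once, with arbitrary multiplicities of total $N_S$.

(II) The other $N_L$ positions are i.i.d. uniform on $\Theta^c$.

Suprema over $\mathbf A$ also range over the multiplicities in (I).

### 3.2. Problem Formulation

The estimator takes a link and a number $n\in[N_L/2,N_L]$. If $N_S\le N_L$, one may use $n=N/2$. Put

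$$\mu=n/D,\quad p=\mu\wedge1,\quad \ell=\lceil\mu/2\rceil,\quad\bar\sigma=\sigma/\sqrt\ell,\quad\nu=pd.$$

Then $\mu/2\le p\ell\le\mu$. When $N_L\le D$, we have $\ell=1$ and $\bar\sigma=\sigma$.

Let $\varepsilon\in(0,1]$. It equals $1$ except in Theorem 3. With $C_0$ sufficiently large, set

$$\lambda=C_0(\alpha+A\sigma)\sqrt{\nu/(\varepsilon\ell)},\qquad\kappa=\varepsilon p/100,$$

$$\Gamma(\Delta)=\lambda\|\Delta\|_\star+\kappa\|\Delta\|_F^2,\qquad\Psi(\mathcal T)=\max_{\|\Delta\|_\infty\le2\alpha}\{\langle\mathcal T,\Delta\rangle-\Gamma(\Delta)\}.$$

**Step 1 (Trim and transform).** Let $\Omega_0$ be the set of positions observed at least $\ell$ times, and let $\bar y_x$ average the first $\ell$ observations at $x$. Drop every lateral slice holding more than $64\nu$ points of $\Omega_0$, leaving $\Omega_1$. Delete the $(64\nu/\varepsilon)$-crowded points of $\Omega_1$, leaving $\Omega$. Set $\mathcal Z_x=\psi(\bar y_x)$ on $\Omega$ and $\mathcal Z_x=0$ elsewhere.

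**Step 2 (Weight the slices).** Let $(\hat w,\hat{\mathcal M})$ minimize

$$\Psi(\mathcal Z^w-\mathcal M)+\alpha^2\nu\sum_j(1-w_j) \tag{4}$$

over $w\in[0,1]^{d_2}$ and tensors $\mathcal M$ supported in $\Omega$ with $\|\mathcal M\|_\infty\le2\alpha$.

**Step 3 (Complete).** Compute

$$\hat{\mathcal L}\in\operatorname*{argmin}_{\|\mathcal L\|_\infty\le\alpha}\ \sum_{x\in\Omega}\hat w_{j(x)}\big(G(\mathcal L_x)-\mathcal Z_x\mathcal L_x\big)+3\lambda\|\mathcal L\|_\star. \tag{5}$$

Both (4) and (5) are convex programs.

## 4. STATISTICAL PERFORMANCE

Write $\operatorname{err}(\hat{\mathcal L})=\|\hat{\mathcal L}-\mathcal L^*\|_F^2/D$. The parameter $\beta$ enters the rate through an *effective amplitude* $B$. Set $B=0$ if $\sigma=0$. Otherwise define

$$\rho=\frac{\alpha(\beta\wedge\bar\sigma)s}{\bar\sigma^2m},\qquad H=\log(e+\rho),\qquad\bar\beta=\beta\wedge\bar\sigma\sqrt H,$$

$$u=\frac{\bar\sigma\sqrt H}{\bar\beta}\ge1,\qquad J=\Big\lceil\frac H{\log(eu)}\Big\rceil,\qquad B=\frac{\bar\beta}J.$$

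Finally, let

$$E_L=(\sigma\vee\alpha)^2\frac m{N_L},\qquad E_S=\alpha(\alpha+B)\frac s{N_L\wedge D}+\alpha^2\gamma.$$

**Theorem 1 (Upper bound).** *Let $n\ge d_2\log(ed_2)$, and use the link of Section 5.3. For every pair in $\mathbf A$ and every $N_S$, with probability at least $1-C/d$,*

$$\operatorname{err}(\hat{\mathcal L})\le C\big[\alpha^2\wedge(E_L+E_S)\big].$$

One always has $B\le\beta$. At $\beta=\bar\sigma$ one has $B\asymp\bar\sigma\log(eH)/H$. For unbounded corruptions and $N_L\le D$,

$$E_S\asymp\Big(\alpha^2+\frac{\alpha\sigma}{\sqrt{\log(e+\alpha s/(\sigma m))}}\Big)\frac s{N_L}+\alpha^2\gamma. \tag{6}$$

**Remark 1 (Connection with previous works).**

(I) The loss in [1] also includes $\|\hat{\mathcal S}-\mathcal S^*\|_F^2/D$. For $\beta=\alpha$, taking $\hat{\mathcal S}=0$ makes this at most $E_S$. Theorem 1 therefore improves (1) for that loss too. It also relaxes the condition $N_L\gtrsim d\log d\log^2d_2$ of [1].

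(II) The gain can be polynomial. Take $\sigma=\alpha=\beta$, $r=1$, $d_1=d_2$ and $N_L=D/\sqrt{d_1}$, and corrupt $\sqrt{d_1}$ slices completely. Then (1) does not tend to zero, while Theorem 1 gives $O(\alpha^2/\sqrt{d_1})$.

(III) The logarithm in (6) is the counterpart of the one found by Kotekal and Gao [10] for a scalar location parameter.

The next theorem shows that every factor above is needed, including the logarithms in $B$.

**Theorem 2 (Minimax lower bound).** *If $1\le N_L\le D$, then*

$$\inf_{\hat{\mathcal L}}\sup_{\mathbf A}\ \mathbb P\Big(\operatorname{err}(\hat{\mathcal L})\ge c\big[\alpha^2\wedge(E_L+E_S)\big]\Big)\ge\frac18.$$

Let $\mathfrak R=\inf_{\hat{\mathcal L}}\sup_{\mathbf A}\mathbb E\operatorname{err}(\hat{\mathcal L})$. When $N_L\le D$, the exceptional event of Theorem 1 contributes at most $C\alpha^2/d\le CE_L$ to the risk. Hence

$$\mathfrak R\asymp\alpha^2\wedge(E_L+E_S)\qquad\text{for }d_2\log(ed_2)\le N_L\le D.$$

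For uniform sampling in this range, this also settles the dependence on $\alpha$ and $\sigma$ asked about in [8].

**Theorem 3 (Exact error floor).** *Fix $\sigma\ge0$ and $0<\alpha\le\beta\le\infty$. Along any sequence of problems with*

$$d_2\log(ed_2)\le N_L=o(D),\qquad s\le N_L,\qquad\gamma\to0,\qquad m=o(s+\gamma N_L),$$

*we have*

$$\mathfrak R=(1+o(1))\Big[\Big(\alpha\wedge\frac\beta2\Big)^2\frac s{N_L}+\alpha^2\gamma\Big].$$

*For each small fixed $\varepsilon$, an estimator based on one program of the form (5) attains this value within a factor $1+C\varepsilon+o(1)$, without knowing $r$, $s$ or $\beta$.*

In the element sparse setting of [1], the floor is thus $\alpha^2s/(4N_L)$. Removing the bound on the corruption multiplies it by exactly four.

**Remark 2 (Scope).** The link of Theorem 1 depends on $\beta$ and $s/m$. For $\beta=\alpha$, the link $\psi(y)=y$ gives the same rate without knowledge of $r$, $s$ or $\gamma$, by (11) below. The trigonometric links rely on the noise being Gaussian with known variance and added after the corruption. We do not claim optimality for $N_L>D$.

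## 5. PROOFS

### 5.1. Stochastic Estimates

Put $t_0=\lambda^2/\kappa$. Since $\ell pD\ge N_L/4$,

$$\frac{rt_0}{pD}\le\frac{C(\alpha+A\sigma)^2m}{\varepsilon^2N_L}. \tag{7}$$

The function $\Psi$ is convex and nonnegative. Slice weighting multiplies each Fourier slice by the contraction $\operatorname{diag}(w)$, so $\Gamma(\Delta^w)\le\Gamma(\Delta)$. Consequently

$$\Psi(\mathcal T^w)\le\Psi(\mathcal T),\qquad\Psi(\mathcal T+\mathcal U)\le\Psi(\mathcal T)+2\alpha\|\mathcal U\|_1. \tag{8}$$

By strong concavity, the maximizer defining $\Psi(\mathcal T)$ satisfies $\kappa\|\Delta\|_F^2\le\Psi(\mathcal T)$. Thus $\Psi(\mathcal T)-\Psi(\mathcal T')\le\|\mathcal T-\mathcal T'\|_F\sqrt{\Psi(\mathcal T)/\kappa}$. It follows that $\sqrt{\kappa\Psi}$ is 1-Lipschitz in the Frobenius norm.

**Lemma 1.** *Let a random set $W$ satisfy $\mathbb P(W'\subset W)\le q^{|W'|}$ for all fixed $W'$. If $v\ge qd\vee\Lambda$, the expected number of $8v$-crowded points of $W$ is at most $e^{-2v}$.*

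*Proof.* Fix $x$. To be crowded through a given slice, $x$ must lie in $W$ together with $k=\lfloor8v\rfloor\ge7v$ other points of that slice. This has probability at most $q(ev/k)^k\le qe^{-3.5v}$.

For the tube, take $k=\lfloor8v/\Lambda\rfloor\ge7v/\Lambda$. We have $eqd_3/k\le e\Lambda/(7d_2)\le e^{-\Lambda/2}$, so the probability is again at most $qe^{-3.5v}$.

Summing over $x$ gives $3vd_2e^{-3.5v}$. This is at most $e^{-2v}$ because $d_2\le e^{v-1}$. ∎

**Lemma 2.** *Let a fixed set $W$ have no $v$-crowded point, where $v\ge1$. Let $\mathcal T$ be supported in $W$ with independent entries. Suppose each entry is either $V$ times a random sign or a centered $V$-Lipschitz function of a standard normal variable. If $\lambda\ge CV\sqrt v$, then*

$$\mathbb E(\Psi(\mathcal T)-t_0)_+\le t_0e^{-2v}.$$

*Proof.* Assume $V>0$, and let $\mathcal G$ have i.i.d. standard normal entries on $W$ and vanish elsewhere. For convex $f$ we have $\mathbb Ef(\mathcal T)\le\mathbb Ef(\sqrt2V\mathcal G)$. For signs, this follows from Jensen's inequality and $\sqrt2\,\mathbb E|\xi|\ge1$. For Lipschitz functions, subtract an independent copy, insert random signs, and increase each magnitude to $V|\xi-\xi'|$. So we may assume $\mathcal T=\sqrt2V\mathcal G$.

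We use [18, Theorem 3.1]: a $d_1\times d_2$ matrix $X$ with independent $\mathcal N(0,b_{ij}^2)$ entries satisfies

$$\mathbb E\|X\|\le C\Big(\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\max_j\big(\sum_ib_{ij}^2\big)^{1/2}+\max_{ij}|b_{ij}|\sqrt{\log(d_1\wedge d_2)}\Big).$$

Let $X$ be the real or imaginary part of $\widetilde{\mathcal G}_k$. Its variances are at most $v/\Lambda$, and their row and column sums are at most $v$. Hence $\mathbb E\|X\|\le C_1\sqrt v$. Gaussian concentration gives

$$\mathbb P\big(\|X\|>(C_1+\sqrt2)\sqrt v+t\big)\le e^{-\Lambda}e^{-\Lambda t^2/(2v)}.$$

Integrating, and adding the two parts, yields $\mathbb E(\|\widetilde{\mathcal G}_k\|-C_2\sqrt v)_+^2\le4v/d_2$.

Parseval's identity and $\|\widetilde\Delta_k\|_*\le\sqrt{d_2}\|\widetilde\Delta_k\|_F$ show that

$$\Psi(\mathcal T)\le\frac{d_2}{4\kappa d_3}\sum_k(\|\widetilde{\mathcal T}_k\|-\lambda)_+^2.$$

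Thus $Y=\sqrt{\kappa\Psi(\mathcal T)}$ has $\mathbb EY^2\le2V^2v$. Since $Y$ is $\sqrt2V$-Lipschitz in $\mathcal G$, we get $\mathbb P(Y>t)\le e^{-t^2/(16V^2)}$ for $t\ge\lambda$. Therefore

$$\mathbb E(Y^2-\lambda^2)_+\le16V^2e^{-\lambda^2/(16V^2)}\le\lambda^2e^{-2v}.\qquad∎$$

Let $\Omega_c=\Omega_0\setminus\Theta$ be the set of clean points. Define the noise tensor by $\mathcal E_x=\mathcal Z_x-g(\mathcal L^*_x+\mathcal S^*_x)$ on $\Omega$ and $\mathcal E_x=0$ elsewhere. Put $p_0=\mathbb P(\operatorname{Poisson}(\mu)\ge\ell)$. Chernoff's bound gives $1-p_0\le e^{-\mu/8}$, and hence $p/9\le p_0\le p$.

**Lemma 3.** *Suppose $n\ge d\vee d_2\Lambda$ and $|\Theta|\le D/2$. Let $\Omega\subset\Omega_0$ be any set determined by the design that has no $(64\nu/\varepsilon)$-crowded point. With probability at least $1-C/d$:*

*(a) $\Omega_c$ has no $32\nu$-crowded point;*

*(b) $\Psi(\mathcal E)\le2t_0$;*

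*(c) for all $\|\Delta\|_\infty\le2\alpha$,*
$$\sum_{x\in\Omega_c}\Delta_x^2\ge p_0\sum_{x\notin\Theta}\Delta_x^2-\Gamma(\Delta)-2t_0.$$

*Proof.* We have $\nu\ge\Lambda\vee(d/d_2)$, so $e^{-2\nu}\le1/d$.

(a) A union bound over the draws gives $\mathbb P(W'\subset\Omega_c)\le1\wedge(N_L/|\Theta^c|)^{|W'|}\le(4p)^{|W'|}$. Apply Lemma 1 with $v=4\nu$.

(b) Condition on the design. Apply Lemma 2 with $V=A\bar\sigma$, followed by Markov's inequality.

(c) For $W\subset\Theta^c$, define the decreasing set function

$$F(W)=\sup_{\|\Delta\|_\infty\le2\alpha}\Big\{p_0\sum_{x\notin\Theta}\Delta_x^2-\sum_{x\in W}\Delta_x^2-\Gamma(\Delta)\Big\}.$$

Let $W_1,W_2$ be independent subsets of $\Theta^c$, each containing every point independently with probability $p_0$. Replace the clean sample size by an independent $\operatorname{Poisson}(N_L)$ variable, which is at most $N_L$ with probability at least $1/2$. The counts become independent Poisson variables of mean at least $\mu$. Monotonicity therefore gives

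$$\mathbb P(F(\Omega_c)>2t_0)\le2\,\mathbb P(F(W_1)>2t_0).$$

If $\ell>\sqrt d$, then $W_1=\Theta^c$ and $F(W_1)=0$, except with probability $d^2e^{-\sqrt d/8}\le C/d$.

Suppose now that $\ell\le\sqrt d$. Let $W$ be the symmetric difference of $W_1$ and $W_2$. Let the tensor $\zeta$ have independent random signs on $W$ and vanish elsewhere.

We use the contraction inequality in the form proved in [19, proof of Theorem 4.12]. If $f$ is convex and nondecreasing, $\phi$ is $V$-Lipschitz with $\phi(0)=0$, and $b$ is any offset, then

$$\mathbb Ef\Big(\sup_\Delta\Big[b(\Delta)+\sum_x\zeta_x\phi(\Delta_x)\Big]\Big)\le\mathbb Ef\Big(\sup_\Delta\Big[b(\Delta)+V\sum_x\zeta_x\Delta_x\Big]\Big).$$

Symmetrize with $W_2$ and apply this to $\phi(z)=z^2$ on $[-2\alpha,2\alpha]$. We obtain

$$\mathbb E(F(W_1)-t_0)_+\le\mathbb E(\Psi(4\alpha\zeta)-t_0)_+.$$

The density of $W$ is $2p_0(1-p_0)\le6p/\ell$. This is clear for $\ell=1$. For $\ell\ge2$ it follows from $p=1$ and $2e^{-\ell/8}\le6/\ell$.

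Put $v=6\nu/\ell$. Either $v=6\nu$ or $v\ge6\sqrt d$, so $v\ge\Lambda$ and $e^{-2v}\le1/d$. Treat the $8v$-crowded points of $W$ by (8) and Lemma 1, and the other points by Lemma 2. The last expectation is then at most $(8\alpha^2+t_0)e^{-2v}\le2t_0/d$. Markov's inequality completes the proof. ∎

### 5.2. A Bound for Every Link

We begin with two facts valid for every $\varepsilon$.

First, suppose (a) holds. In a slice or tube of $\Omega_1$ that exceeds its crowding threshold, at most a fraction $\varepsilon/2$ of the points are clean. Horizontal slices, lateral slices and tubes form three partitions of the positions. Hence

$$|(\Omega_1\setminus\Omega)\setminus\Theta|\le3\varepsilon|\Omega_1\cap\Theta|. \tag{9}$$

Second, let $\Delta=\hat{\mathcal L}-\mathcal L^*$. The first-order condition for (5) bounds the sum in (10) by $3\lambda(\|\mathcal L^*\|_\star-\|\hat{\mathcal L}\|_\star)$. Combining this with (2) and $6\lambda\sqrt{2r}\|\Delta\|_F\le\kappa\|\Delta\|_F^2+18rt_0$ gives

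$$\sum_{x\in\Omega}\hat w_{j(x)}\big(g(\hat{\mathcal L}_x)-\mathcal Z_x\big)\Delta_x+3\Gamma(\Delta)\le4\kappa\|\Delta\|_F^2+18rt_0. \tag{10}$$

**Proposition 1.** *Let $\varepsilon=1$ and $n\ge d_2\Lambda$. For every link, with probability at least $1-C/d$,*

$$\operatorname{err}(\hat{\mathcal L})\le C\Big[(\alpha+A\sigma)^2\frac m{N_L}+\alpha(\alpha+B_\psi)\frac s{N_L\wedge D}+\alpha^2\gamma\Big]. \tag{11}$$

*Proof.* The error never exceeds $4\alpha^2$, so (11) is immediate if $n<d$ or $|\Theta|>D/2$. Otherwise, work on the event of Lemma 3 and put

$$Q=2t_0+4\alpha(\alpha+B_\psi)s+\alpha^2\gamma pD.$$

*The residual.* Let $\mathcal M_0$ equal $g(\mathcal L^*_x)$ on $\Omega$ and zero elsewhere, and let $\mathcal R=\mathcal Z-\mathcal M_0$. Let $w$ be the indicator of the slices outside $I$. On those slices, $\mathcal R-\mathcal E$ has at most $s$ nonzero entries, each bounded by $2B_\psi$. By (8),

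$$\Psi(\mathcal R^w)\le2t_0+4\alpha B_\psi s.$$

The feasible point $(w,\mathcal M_0^w)$ therefore has value at most $Q$ in (4). So both terms of (4) are at most $Q$ at the minimizer.

Outside $I$, the tensor $\mathcal R^{\hat w}$ is a slice weighting of $\mathcal R^w$. On $I$, write

$$\mathcal R^{\hat w}=(\mathcal Z^{\hat w}-\hat{\mathcal M})+(\hat{\mathcal M}-\mathcal M_0^{\hat w}).$$

On $I$, the second summand has at most $64\nu\gamma d_2=64\gamma pD$ nonzero entries, each bounded by $4\alpha$. Applying (8) and the definition of $\Psi$ to the other two pieces gives

$$\langle\mathcal R^{\hat w},\Delta\rangle\le2\Gamma(\Delta)+CQ. \tag{12}$$

*The curvature.* By (a), a slice dropped in Step 1 has more corrupted than clean points. Also $|\Omega_1\cap\Theta|\le s+64\gamma pD$. With (9), this shows that Step 1 removes at most $4s+192\gamma pD$ points of $\Omega_c$ outside $I$.

The weights reduce $\sum_\Omega\Delta_x^2$ by at most $256\alpha^2\nu\sum_j(1-\hat w_j)\le256Q$. At most $s+\gamma D$ positions lie in $\Theta$ or in the slices $I$. Applying (c) to $\Delta^w$ therefore gives

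$$\sum_{x\in\Omega}\hat w_{j(x)}\Delta_x^2\ge p_0\|\Delta\|_F^2-\Gamma(\Delta)-CQ. \tag{13}$$

Since $g'\ge1/2$, the sum in (10) is at least $\frac12\sum_\Omega\hat w_{j(x)}\Delta_x^2-\langle\mathcal R^{\hat w},\Delta\rangle$. Substituting (12) and (13) yields

$$\Big(\frac p{18}-\frac p{25}\Big)\|\Delta\|_F^2\le C(Q+rt_0).$$

Divide by $pD=n\wedge D$ and use (7). ∎

### 5.3. Choice of the Link and Proof of Theorem 1

If $\sigma=0$, take $\psi(y)=\alpha\sin(y/\alpha)$ in (11). Now let $\sigma>0$. It suffices to find a link with

$$A^2\le Ce^{H/2},\qquad B_\psi\le C(\alpha+B). \tag{14}$$

Indeed, $e^{H/2}\le C(1+\rho/H)$. Moreover, $\sigma^2/N_L\le\bar\sigma^2/(pD)$ and $J\le2H$ imply

$$\frac\rho H\cdot\frac{\sigma^2m}{N_L}\le\frac{\alpha(\beta\wedge\bar\sigma)s}{HpD}\le\frac{2\alpha Bs}{pD}.$$

So (11) and (14) give the theorem. In both cases below we specify $g$ and obtain $\psi$ from (3).

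**Case $u=1$.** Take $g(\theta)=\omega^{-1}\sin(\omega\theta)$ with $\omega^{-1}=\alpha\vee\bar\sigma\sqrt{2/H}$. Then $g'\in[\cos1,1]$ on $[-\alpha,\alpha]$, and $A^2=e^{\omega^2\bar\sigma^2}\le e^{H/2}$. Also $B_\psi\le\omega^{-1}$ and $B\ge\bar\sigma/(2\sqrt H)$. This proves (14).

**Case $u>1$.** Here $\bar\beta=\beta$. Let $K$ be the largest odd integer not exceeding

$$\frac\beta\alpha\wedge\Big(1+\frac H{8\log(eu)}\Big).$$

Let $T$ be the Chebyshev polynomial of degree $K$, signed so that $T(z)=\sin(K\arcsin z)$ on $[-1,1]$. Take

$$g(\theta)=\frac{2\beta}K\,T(u\sin\omega\theta),\qquad\omega=\frac1{2u\beta}=\frac1{2\bar\sigma\sqrt H}.$$

This is a sine polynomial of degree $K$. With $z=u\sin\omega\theta$, we have $|z|\le|\theta|/(2\beta)$ and $g'(\theta)=K^{-1}T'(z)\cos\omega\theta$. Since $K$ is at least a third of the number defining it,

$$B_\psi\le2\beta/K\le6\alpha+48B.$$

For $|\theta|\le\alpha$, we have $|z|\le1/(2K)$, $|K\arcsin z|\le\pi/6$ and $|\omega\theta|\le1/2$. Thus

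$$g'(\theta)=\frac{\cos(K\arcsin z)\cos\omega\theta}{\sqrt{1-z^2}}\in[1/2,2].$$

Finally, $T'/K$ has leading coefficient $\pm2^{K-1}$, and its roots form opposite pairs in $[-1,1]$. Hence $|g'|\le(2u)^{K-1}$ everywhere, and each cosine coefficient of $g'$ is at most twice this in absolute value. As $K\le2H$, formula (3) gives

$$A\le2K(2u)^{K-1}e^{K^2/(8H)}\le3(eu)^{2(K-1)}\le3e^{H/4}.\qquad∎$$

### 5.4. Proof of Theorem 2

**Lemma 4.** *Let $K\ge1$ be an integer, and let $t,R>0$ satisfy $eR^2\le K/2$ and $2tK/R\le1$. There are measures $Q^\pm$ on $[-R,R]$, of equal mass at most $2tK/R$, such that $P^\pm=(\delta_{\pm t}+Q^\pm)*\mathcal N(0,1)$ satisfy*

$$h^2(P^+,P^-)\le Ct^2K(eR^2/K)^K.$$

*Proof.* The hypotheses give $t\le1\wedge R/2$. For a polynomial $f$ of degree at most $K$, Bernstein's inequality states that $|f'(z)|\le K(R^2-z^2)^{-1/2}\max_{[-R,R]}|f|$. So the functional $f\mapsto f(t)-f(-t)$ has norm at most $3tK/R$.

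By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $Q^--Q^+$ on $[-R,R]$ with total variation at most $3tK/R$. Its total mass is zero, so $Q^+$ and $Q^-$ have equal mass.

The moments $M_k$ of $\delta_t+Q^+-\delta_{-t}-Q^-$ vanish for $k\le K$. For $k>K$ they satisfy $|M_k|\le5tKR^{k-1}$. Let $\varphi$ be the standard normal density. The densities of $P^\pm$ have sum at least $2e^{-t^2/2}\varphi\ge\varphi$. Consequently

$$h^2\le\int\frac{(P^+-P^-)^2}{\varphi}=\sum_{k>K}\frac{M_k^2}{k!}\le\frac{25t^2K^2}{R^2}\sum_{k>K}\Big(\frac{eR^2}K\Big)^k.$$

Summing the series proves the lemma. ∎

**An auxiliary model.** From now on $n=N_L$, so $\mu=N_L/D\le1$. Fix $a\in(0,\alpha]$, an integer $b\in[1,d_2/r]$, and $q\ge0$.

Split the first $rb$ lateral slices into $r$ groups of size $b$. A *cell* consists of the $b$ positions of one group that share their first and third coordinates. There are $m$ cells. Draw independent uniform signs $\tau_1,\dots,\tau_m$. Let $\mathcal L^*$ equal $a\tau_i$ on cell $i$ and zero elsewhere. It has at most $r$ distinct nonzero lateral slices, so $r_t(\mathcal L^*)\le r$. Put

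$$k_0=\Big\lfloor\frac{(bm+1)q}{1+q}\Big\rfloor,\qquad\mu'=\frac{N_L}{D-k_0},\qquad\pi_j=e^{-\mu'}\frac{(\mu')^j}{j!}.$$

For $j\ge1$, choose measures $Q_j^\pm$ of mass $jq/\mu'$ on $\{\theta:0<|\theta\mp a|\le\beta\}$.

Given $\tau$, generate the positions independently as follows. A position in a cell of sign $\pm$ is corrupted with probability $q/(1+q)$. In that case its multiplicity $j$ and its value $\theta=\mathcal L^*_x+\mathcal S^*_x$ have joint law $\pi_jQ_j^\pm(d\theta)/q$. Every uncorrupted position is observed a $\operatorname{Poisson}(\mu')$ number of times.

Thus a position in such a cell is seen $j\ge1$ times, with average in $dy$, with probability

$$\frac{\pi_j}{1+q}P_j^\pm(dy),\qquad P_j^\pm=(\delta_{\pm a}+Q_j^\pm)*\mathcal N(0,\sigma^2/j).$$

The deviations from the average carry no information about the sign.

Let $\Xi$ be the event that $|\Theta|=k_0$ and that there are exactly $N_L$ clean observations. The number $k_0$ is a mode of $|\Theta|$. Given $|\Theta|=k_0$, the clean count is $\operatorname{Poisson}(N_L)$. Hence

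$$\mathbb P(\Xi)\ge\frac1{(D+1)e\sqrt{N_L}}\ge\frac1{2em^3}. \tag{15}$$

If $k_0\le s$, the model conditioned on $\Xi$ is a mixture of instances from $\mathbf A$ that obey Assumption 1.

**Reduction to one position.** Let

$$h_0^2=(1+q)^{-1}\sum_{j\ge1}\pi_jh^2(P_j^+,P_j^-)$$

be the squared Hellinger distance between the two laws at one position. Suppose that

$$k_0\le s,\qquad q\le2,\qquad\mu'\le2,\qquad bh_0^2\le C. \tag{16}$$

A position is unobserved with probability at least $e^{-2}/3$, so $1-h_0^2/2\ge e^{-2}/3$. The Hellinger affinity $(1-h_0^2/2)^b$ of a cell is therefore bounded below by a constant. By Le Cam's inequality, the two laws of a cell share a common component of some constant mass $c_1>0$.

Given all the data and the set of cells drawn from that component, the signs of those cells remain independent and uniform. So the number of wrong signs of any rule stochastically dominates $\operatorname{Binomial}(m,c_1/2)$. It is below $c_1m/4$ with probability at most $e^{-c_1m/16}$. By (15), this probability is at most $1/2$ even after conditioning on $\Xi$, once $m$ exceeds an absolute constant $m_0$.

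Estimate each sign by the sign of the cell sum of $\hat{\mathcal L}$. Each mistake forces a squared error of at least $a^2b$. Thus, under (16) and for $m>m_0$, every estimator has an instance on which

$$\operatorname{err}(\hat{\mathcal L})\ge ca^2bm/D\quad\text{with probability at least }1/2. \tag{17}$$

If $m\le m_0$, then $D\le m_0^2$. In this case use no corruption and a tensor with a single nonzero entry $\pm\alpha$. That entry is unobserved with probability at least $(1-1/D)^D\ge1/4$. This gives error at least $\alpha^2/m_0^2$ with probability at least $1/8$, as required.

It remains to treat $m>m_0$. We bound the three terms of the rate separately.

**(i) The completion term.** Take $a=\alpha/2$, $q=0$ and

$$b=\Big\lfloor\frac{d_2}r\wedge\frac{(\sigma\vee\alpha)^2}{\alpha^2\mu}\Big\rfloor\ge1.$$

We have $h^2(P_j^+,P_j^-)\le2\wedge(ja^2/\sigma^2)$, so $h_0^2\le2\mu\alpha^2/(\sigma\vee\alpha)^2$. Thus (16) holds, and (17) gives $c(\alpha^2\wedge E_L)$.

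**(ii) The element term.** Put $\chi=1\wedge(6\alpha/B)$ and $s_1=s\wedge(N_L/2)$. Since $\alpha^2/\chi\ge\alpha(\alpha+B)/7$ and $\chi\le1$, it suffices to obtain the bound $c\alpha^2[1\wedge s_1/(\chi N_L)]$. Take

$$a=\alpha/2,\qquad q=2\mu\chi,\qquad b=\Big\lfloor\frac{d_2}r\wedge\frac{s_1}{4m\mu\chi}\Big\rfloor.$$

If $b=0$, then $s_1/(\chi N_L)<4m/D\le4m/N_L$, and (i) suffices. Otherwise $k_0\le2bmq\le s_1$. So $\mu'\le2\mu$, and the prescribed mass of $Q_j^\pm$ is at least $j\chi$. We construct these measures as follows.

- If $\chi\sqrt j\ge1$, start from $Q_j^\pm=\delta_{\mp a}$. Then $P_j^+=P_j^-$.
- If $\chi\sqrt j<1$, then $\sigma>0$. Apply Lemma 4 with $t=a\sqrt j/\sigma$, $R=\bar\beta/(3\sigma)$ and $K=2J$, and rescale by $\sigma/\sqrt j$.

In the second case the lemma applies because $2tK/R=\chi\sqrt j$ and

$$\frac{eR^2}K\le\frac{e\log(eu)}{18u^2}\le\frac1{eu}.$$

The resulting measures live on $[-\beta/3,\beta/3]$, so the corruptions are smaller than $\beta$. An atom of $Q_j^\pm$ at $\pm a$ may be moved slightly, at arbitrarily small Hellinger cost.

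In both cases, add the same atom at $0$ to both measures to reach the prescribed mass. This does not increase $h$.

If $\chi=1$, then $h_0=0$. Otherwise $h^2(P_j^+,P_j^-)\le Cj(\alpha/\sigma)^2Je^{-2H}$ for all $j$, and

$$bh_0^2\le C\frac s{m\chi}\frac{\alpha^2}{\sigma^2}Je^{-2H}\le C\frac{\alpha\bar\beta s}{\sigma^2m}e^{-2H}\le C\rho\sqrt H\,e^{-2H}\le C.$$

So (16) holds, and (17) gives the required bound.

**(iii) The slice term.** Let $\mathcal L^*$ be the constant $\pm\alpha$ on $\gamma d_2$ slices and zero elsewhere. Let $\mathcal S^*=-\mathcal L^*$, with each corrupted position observed once. Both signs give the same law for the data. For one of them, the error is at least $\alpha^2\gamma$ with probability at least $1/2$.

The largest of the three bounds proves Theorem 2. ∎

### 5.5. Proof of Theorem 3

Put $a=\alpha\wedge\beta/2$ and fix a small $\varepsilon>0$. Far enough along the sequence, we have $p=\mu\le\varepsilon$, $\ell=1$, $N_L\ge d$ and $|\Theta|\le D/2$. Also $p_0=1-e^{-\mu}\ge(1-\varepsilon)p$.

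**The estimator.** Take the odd triangular wave with slopes $\pm1$ and amplitude $(1+\varepsilon)\alpha$ that equals $\theta$ near zero. Let $g$ be one of its Fejér means. Then $|g|\le(1+\varepsilon)\alpha$ and $|g'|\le1$ everywhere. By Fejér's theorem, a sufficiently high degree also gives $g'\ge1-\varepsilon$ on $[-\alpha,\alpha]$. The link obtained from (3) has a constant $A$ that depends only on $\varepsilon$ and $\sigma/\alpha$.

Make three changes to Section 3.2:

- Form $\Omega_1$ by dropping the set $I'$ of the $\gamma d_2$ lateral slices with the most points of $\Omega_0$.
- Replace Step 2 by $\hat w\equiv1$.
- Output the solution of (5) with the slices $I'$ set to zero.

**Upper bound.** We first bound the number $s'$ of corrupted positions outside $I'$. Let $s_j$ count the corrupted positions in slice $j$. Let $p'\le2\mu\le1/2$ be the probability that a given clean position is observed. The number of points of $\Omega_0$ in slice $j$ is

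$$(1-p')s_j+p'd+e_j,\qquad\mathbb Ee_j=0.$$

Occupancy indicators are negatively correlated, so $\sum_j\mathbb Ee_j^2\le N_L$. The total count outside $I'$ is at most the total count outside $I$. Hence $s'\le s+2\sum_{j\in I\triangle I'}|e_j|$. By Cauchy–Schwarz,

$$\mathbb Es'\le s+2\sqrt{2\gamma d_2N_L}\le s+\varepsilon\gamma N_L+2d_2/\varepsilon. \tag{18}$$

Now work on the event of Lemma 3. Let $\Delta$ be the error of the solution of (5), and let $\Delta'$ be $\Delta$ with the slices $I'$ set to zero. Put $U_x=g(\mathcal L_x^*+\mathcal S_x^*)-g(\mathcal L_x^*)$. It vanishes at clean points, and $|U_x|\le2(1+\varepsilon)a$ everywhere. On $\Omega$,

$$\big(g(\hat{\mathcal L}_x)-\mathcal Z_x\big)\Delta_x\ge(1-\varepsilon)\Delta_x^2-U_x\Delta_x-\mathcal E_x\Delta_x.$$

The sharp constant comes from keeping the curvature at corrupted points, where

$$(1-\varepsilon)\Delta_x^2-U_x\Delta_x\ge-\frac{U_x^2}{4(1-\varepsilon)}\ge-(1+C\varepsilon)a^2.$$

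Substituting in (10) and using (b), we get

$$(1-\varepsilon)\sum_{\Omega\setminus\Theta}\Delta_x^2+2\Gamma(\Delta)\le(1+C\varepsilon)a^2s'+4\kappa\|\Delta\|_F^2+20rt_0.$$

On the other hand, (9) and (c), applied to $\Delta'$, give

$$\sum_{\Omega\setminus\Theta}\Delta_x^2\ge p_0\|\Delta'\|_F^2-(4p+12\varepsilon)\alpha^2s'-\Gamma(\Delta)-2t_0.$$

We have $\|\Delta\|_F^2\le\|\Delta'\|_F^2+4\alpha^2\gamma D$, $4\kappa\le\varepsilon p$ and $\alpha\le2a$. Combine the last two displays, divide by $pD=N_L$, and use (7):

$$\frac{\|\Delta'\|_F^2}D\le(1+C\varepsilon)\frac{a^2s'}{N_L}+C\varepsilon\alpha^2\gamma+C_{\varepsilon,\alpha,\sigma}\frac m{N_L}.$$

The zeroed slices add at most $\alpha^2\gamma$ to the error. The exceptional event adds at most $C\alpha^2m/N_L$ to the risk. By (18) and $m=o(s+\gamma N_L)$, the risk is at most

$$(1+C\varepsilon+o(1))\big(a^2s/N_L+\alpha^2\gamma\big),$$

uniformly over $\mathbf A$.

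**Lower bound.** Reserve $\gamma d_2$ lateral slices. On the other slices, use the auxiliary model of Section 5.4 with rank one, so that there are $d$ cells, and with $D$ replaced by $(1-\gamma)D$. Take the present $a$, together with

$$b=\lfloor(1-\varepsilon)d_2s/N_L\rfloor,\qquad q=(1+\varepsilon)\mu.$$

If $b=0$, the cells are empty and only the reserved slices are used. Eventually $b\le(1-\gamma)d_2$. Also $k_0\le(1-\varepsilon^2)s+q<s+1$, so $k_0\le s$. Since $\gamma\to0$ and $k_0=o(D)$, eventually $\mu'\le q$.

We may therefore take $Q_j^\pm=\delta_{\mp a}$ plus a common atom at $0$. This is admissible because $2a\le\beta$. The data of the auxiliary model are then independent of $\tau$.

On each reserved slice, let $\mathcal L^*$ be $\tau_0\alpha$ times the sign pattern $\tau$, where $\tau_0$ is one more independent uniform sign. Put $\mathcal S^*=-\mathcal L^*$ there, and observe each such position once. All lateral slices of $\mathcal L^*$ are multiples of one slice, so its tubal rank is at most one. Given $\Xi$, $\tau$ and the data, the sign $\tau_0$ is still uniform. Hence the reserved slices contribute at least $\alpha^2\gamma$ to the Bayes risk.

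Let $z\in\mathbb R^d$ be a unit vector along the vector of cell averages of $\hat{\mathcal L}$, or a fixed unit vector if these all vanish. The squared error on the cells is at least $a^2b(d-\langle z,\tau\rangle^2)$. In the auxiliary model $z$ is independent of $\tau$. Hoeffding's inequality and (15) give

$$\mathbb P\big(\langle z,\tau\rangle^2>\varepsilon d\ \big|\ \Xi\big)\le4e\,d^3e^{-\varepsilon d/2}\to0,$$

since $d\ge\sqrt D\to\infty$. Consequently

$$\mathfrak R\ge(1-\varepsilon-o(1))\,a^2\frac b{d_2}+\alpha^2\gamma.$$

Finally, $b/d_2\ge(1-\varepsilon)s/N_L-1/d_2$, and $1/d_2\le m/N_L=o(s/N_L+\gamma)$. Letting $\varepsilon\downarrow0$ in both bounds proves the theorem. ∎

## 6. CONCLUSION

For $d_2\log(ed_2)\le N_L\le D$, the minimax rate of robust low-tubal-rank tensor completion has been determined for every noise level and every corruption amplitude from $\alpha$ to infinity. It is attained by convex programming after a trigonometric transform of the data. When corruption dominates, the same approach attains the exact leading constant, which does not depend on the noise level. Adaptation to unknown $\sigma$ and optimality for $N_L>D$ are not addressed here.

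## References

[1] A. Wang, X. Song, X. Wu, Z. Lai, and Z. Jin, "Robust low-tubal-rank tensor completion," in *ICASSP*, 2019.

[2] M. E. Kilmer, K. Braman, N. Hao, and R. C. Hoover, "Third-order tensors as operators on matrices: A theoretical and computational framework with applications in imaging," *SIAM J. Matrix Anal. Appl.*, vol. 34, pp. 148–172, 2013.

[3] Z. Zhang and S. Aeron, "Exact tensor completion using t-SVD," *IEEE TSP*, vol. 65, pp. 1511–1526, 2017.

[4] Q. Jiang and M. Ng, "Robust low-tubal-rank tensor completion via convex optimization," in *IJCAI*, 2019, pp. 2649–2655.

[5] O. Klopp, K. Lounici, and A. B. Tsybakov, "Robust matrix completion," *Probab. Theory Related Fields*, 2017.

[6] A. Wang, G. Zhou, and Q. Zhao, "Guaranteed robust tensor completion via $*_L$-SVD with applications to remote sensing data," *Remote Sensing*, vol. 13, 3671, 2021.

[7] P. Thompson, "Outlier-robust sparse/low-rank least-squares regression and robust matrix completion," arXiv:2012.06750.

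[8] D. Liu and H. Weng, "Sharp bounds for multiple models in matrix completion," arXiv:2411.13199.

[9] T. T. Cai and J. Jin, "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing," *Ann. Statist.*, vol. 38, 2010.

[10] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350.

[11] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, "Estimating minimum effect with outlier selection," *Ann. Statist.*, vol. 49, 2021.

[12] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[13] R. H. Keshavan, A. Montanari, and S. Oh, "Matrix completion from a few entries," *IEEE TIT*, vol. 56, 2010.

[14] Y. Chen, H. Xu, C. Caramanis, and S. Sanghavi, "Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs," arXiv:1102.2254.

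[15] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *FOCS*, 2016.

[16] P. Auer, M. Herbster, and M. K. Warmuth, "Exponentially many local minima for single neurons," in *NIPS*, 1995.

[17] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *Ann. Statist.*, vol. 39, 2011.

[18] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, pp. 2479–2506, 2016.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
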